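# Stochastic Remes Algorithms under Haar's Condition

Claude

*Autonomous unpublished manuscript*

The Tchebycheff approximation of a regression function $f$ from an $(N+1)$-dimensional Haar space containing the constants is estimated from $n$ noisy function values. The space enlarged by $f$ is assumed to be a Haar space too, and the errors are martingale differences with bounded conditional variances. The order $n^{-1/2}$ is obtained without any differentiability. For $N\geqslant2$, twice continuously differentiable functions with a nondegenerate alternant, and errors satisfying a variance and a Lindeberg condition, a refined algorithm has the same limit law as if the alternant were known. It also locates the alternant with error $o_P(n^{-1/4})$. For $N=1$ no algorithm achieves the latter for all such functions.

## 1. Introduction

When a function is observed with noise at $n$ sequentially chosen points, the size of an extremum is easier to estimate than its location. For a nondegenerate extremum and smoothness $\beta\geqslant2$, the best order for the location is $n^{-(\beta-1)/(2\beta)}$ (Fabian [10], Polyak and Tsybakov [19]). For the size, Mokkadem and Pelletier [17] proved asymptotic normality with order $n^{-1/2}$, assuming three derivatives. The same order was obtained by Belitser, Ghosal, and van Zanten [4] for $\beta>2$, and by Akhavan, Pontil, and Tsybakov [2] for strongly convex functions with $\beta\geqslant2$. On an interval, convexity can replace smoothness: the minimum can be approached within $n^{-1/2}$ up to logarithms (Agarwal et al. [1]), and even without them (Carpentier et al. [8]).

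The problem considered here is the best uniform approximation of a regression function $f$ on $[0,1]$ by combinations of given functions $h_0,\dots,h_N$, where both $h_0,\dots,h_N$ and $h_0,\dots,h_N,f$ satisfy Haar's condition. After work of Pantel [18], Walk [20] constructed an algorithm of Kiefer–Wolfowitz type for $f,h_k\in C^2[0,1]$. His invariance principle [20, Theorem 2] gives the order $n^{-1/4}$ for the alternant and $n^{-1/2}$ for the coefficients and the minimal error. It requires a known separation bound for the alternant and a step size adjusted to the unknown curvature of the error function. The limit contains an integrated quadratic functional of a Gaussian process, which according to the final remark in [20] can be avoided if $f\in C^3[0,1]$. Moreover, $2N$ out of every $3N+2$ observations serve only to move the reference points. No later improvement for this problem seems to have appeared.

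This paper shows that Haar's condition can take over much of the role of smoothness, provided the constants are among the approximating functions. Section 2 describes an exchange method which needs no prior information on $f$. For merely continuous $f,h_k$, and martingale difference errors with bounded conditional variances, it converges almost surely (a.s.) and attains the order $n^{-1/2}$ in probability (Sect. 3).

Under the smoothness and nondegeneracy assumptions of [20], a variance and a Lindeberg condition, and $N\geqslant2$, a refinement satisfies an invariance principle in which both the alternant component and the quadratic term vanish. Its covariance is the one obtained by spending *all* observations on the true alternant (Sect. 4). For polynomial approximation with $N\geqslant3$, continuity of $f$ and Haar's condition already imply the required smoothness and nondegeneracy. Section 5 treats normal errors. It gives a matching local minimax bound over small perturbations of $f$, and it shows that the restriction $N\geqslant2$ cannot be dropped.

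Several tools are borrowed. Elimination on refined grids is used in [1, 8], and [8] also makes the coarse rounds more reliable than the fine ones. The acceptance test below follows the comparison principle of Lepskii [15]. A preliminary localization followed by a local fit appears in [4]. That a shape restriction can make a bias observable is known from Dümbgen [9] and Cai, Chen, and Zhu [7]. The main new ingredients are Lemmas 1 and 3, which derive from Haar's condition the growth property and the observable bias bound that these tools need. For $N=1$, the order in Theorem 1 is essentially the result of [8], which is uniform over bounded convex functions for sub-Gaussian errors. Here $N$ is arbitrary but, as in [20], the constants depend on $f$.

## 2. The Model

Let $N\geqslant1$, and let $h_0,\dots,h_N,f\in C[0,1]$ be linearly independent. The span of the known functions $h_k$ is denoted by $H$, the span of $H$ and $f$ by $V$, and the maximum norm by $\|\ \|$. The standing assumption is

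$$1\in H;\quad\text{nonzero elements of $H$ have at most $N$ zeros, those of $V$ at most $N+1$.}\tag{1}$$

For $h_k(t)=t^k$ this means that no divided difference of $f$ of order $N+1$ vanishes. The requirement $1\in H$ is not written out in [20], but without it the description of the alternant used there can fail. To see this, multiply all functions by a positive weight which is very small at $0$ and $1$.

Three classical facts on Haar spaces will be used (see [14, 16]): the unique solvability of interpolation, the alternation theorem, and the rule that the bounds in (1) remain valid when interior zeros without a sign change are counted twice.

Let $p^*=\sum a_k^*h_k$ be the best approximation of $f$, and put $e:=f-p^*$, $\Lambda:=\|e\|$. There are points $x_0^*<\dots<x_{N+1}^*$ with $e(x_i^*)=(-1)^i\lambda^*$, where $|\lambda^*|=\Lambda$. Every $c\in(-\Lambda,\Lambda)$ is a value of $e$ in each of the $N+1$ gaps. Since $e-c\in V$, it is taken once in each gap and nowhere else. As $e$ is constant on no interval, it follows that $x_0^*=0$, $x_{N+1}^*=1$, and $e$ is strictly monotone on each gap. The quantities to be estimated are

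$$x^*:=(x_1^*,\dots,x_N^*)',\qquad\theta^*:=(a_0^*,\dots,a_N^*,\lambda^*)'.$$

With $x_{-1}^*:=0$ and $x_{N+2}^*:=1$, define for $i=0,\dots,N+1$

$$s_i:=\operatorname{sgn}e(x_i^*),\qquad\varphi_i:=\Lambda-s_ie,\qquad S_i(\Delta):=\{t\in[x_{i-1}^*,x_{i+1}^*];\ \varphi_i(t)\leqslant\Delta\}.$$

For $\Delta<\Lambda$, the $S_i(\Delta)$ are disjoint intervals in increasing order with union $\{|e|\geqslant\Lambda-\Delta\}$, and $e$ has sign $s_i$ on $S_i(\Delta)$.

Let $K$ be the set of $x\in\mathbb R^N$ with $0=:x_0<x_1<\dots<x_N<x_{N+1}:=1$, and put $\Phi(x):=\max_i\varphi_i(x_i)$. If $\Phi(x)<\Lambda$, then $e$ alternates in sign at $x_0,\dots,x_{N+1}$, so that $x_i\in S_i(\Phi(x))$. Thus $\Phi(x)\to0$ implies $x\to x^*$.

Let $M(x)$, with columns $M_0(x),\dots,M_{N+1}(x)$, be the inverse of the matrix with rows $(h_0(x_i),\dots,h_N(x_i),(-1)^i)$. It is continuous on $K$. Its last row has entries $(-1)^iw_i(x)$, where $w_i>0$, $\sum w_i=1$, and $\sum(-1)^iw_i(x)q(x_i)=0$ for $q\in H$. The solution $\theta(x):=\sum_if(x_i)M_i(x)$ of the Remes equations satisfies

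$$\theta(x)-\theta^*=-\sum_is_i\varphi_i(x_i)M_i(x).\tag{2}$$

The $n$th observation is $Y_n=f(\xi_n)+\varepsilon_n$. For a filtration $(\mathfrak A_n)$, the point $\xi_n$ is $\mathfrak A_{n-1}$-measurable, $Y_n$ is $\mathfrak A_n$-measurable, and

$$E(\varepsilon_n\mid\mathfrak A_{n-1})=0,\qquad E(\varepsilon_n^2\mid\mathfrak A_{n-1})\leqslant\bar\sigma^2\tag{3}$$

with an unknown constant $\bar\sigma$. Unlike in [20], $n$ counts single function values. The letter $C$ stands for constants which may depend on the model but not on sample sizes.

A nonconstant $h_k$ takes each value at most $N$ times, so it has bounded variation by Banach's indicatrix formula. The function $t\mapsto\sum_k\operatorname{Var}(h_k;[0,t])$ is known, continuous, and strictly increasing. Normalized to have range $[0,1]$, it can be used as a new variable, called the *natural scale*. This substitution changes neither (1) nor $\theta^*$.

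The basic procedure is a *search with budget $m$*. Put

$$\bar r:=\lfloor\tfrac17\log_2m\rfloor,\qquad\Delta_r:=8^rm^{-1/2},\qquad n_r:=\lfloor m4^{-r}/(8N)\rfloor.$$

Starting from $I_1=\dots=I_N=[0,1]$, the following round is carried out for $r=\bar r,\bar r-1,\dots,0$.

1. Divide each $I_i$ into $2^r$ cells of equal length $d_i$. Let $G$ consist of $0$, $1$, and the end points of all cells. Observe $f$ at each point of $G$ exactly $n_r$ times, and denote the means by $\hat f$.
2. Compute $p_r\in H$ minimizing $\max_G|\hat f-p|$, and let $\Lambda_r$ be the minimum. Mark the points of $G$ where $|\hat f-p_r|\geqslant\Lambda_r-\Delta_r$. Split the increasing sequence of marked points into maximal blocks on which $\hat f-p_r$ has constant sign.
3. Accept the round if there are exactly $N+2$ blocks $B_0,\dots,B_{N+1}$ and if, in the case $r<\bar r$,
$$\|p_r-p_{r+1}\|+|\Lambda_r-\Lambda_{r+1}|\leqslant\Delta_{r+1}.$$
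Then replace $I_i$ by $[\min B_i-d_i,\max B_i+d_i]\cap[0,1]$ for $i=1,\dots,N$. If the round is not accepted, stop.

The output is taken from the last accepted round. It consists of $\hat x:=(\min B_1,\dots,\min B_N)'\in K$, the function $\hat p:=p_r$, and the number $\hat\lambda$, which is $\Lambda_r$ times the sign on $B_0$. If $n_{\bar r}=0$ or no round is accepted, fixed default values are returned. Since $G$ has at most $4N2^r$ points, at most $m$ observations are needed. The rest of the budget is discarded.

## 3. Almost Sure Convergence

Let searches with budgets $2,4,8,\dots$ be carried out successively in the natural scale. Denote by $X_n$ and $\hat\theta_n$ the estimates of $x^*$ and $\theta^*$ from the last search completed within $n$ observations.

**THEOREM 1.** *Under* (1) *and* (3), $X_n\to x^*$ *and* $\hat\theta_n\to\theta^*$ *a.s. More precisely,*

$$|\hat\theta_n-\theta^*|+\Phi(X_n)=O_P(n^{-1/2}),\tag{4}$$

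*and the left side is* $O(n^{-1/2}\log^4n)$ *a.s.*

If $e$ is twice continuously differentiable with $e''(x_i^*)\neq0$, then (4) contains the order $n^{-1/4}$ for the alternant. The proof rests on two lemmas.

**LEMMA 1.** *Let $u\in H$ be given by $u(0)=1$, $u(x_1^*)=\dots=u(x_N^*)=0$, and let $1\leqslant i\leqslant N$.*

(a) *The quotient $\varphi_i/|u|$ is nonincreasing on $(x_{i-1}^*,x_i^*)$ and nondecreasing on $(x_i^*,x_{i+1}^*)$.*

(b) *In the natural scale there is a constant $C_0\geqslant1$ such that*

$$\varphi_i(t)\leqslant C_0\frac{|t-x_i^*|}{|t'-x_i^*|}\,\varphi_i(t')\tag{5}$$

*whenever $t'\in[x_{i-1}^*,x_{i+1}^*]\setminus\{x_i^*\}$ and $t$ lies between $x_i^*$ and $t'$.*

*Proof.* The function $u$ has no further zeros and changes sign at each of its $N$ zeros.

(a) Suppose the assertion fails. Then one of the two intervals contains points $t,t'$, with $t$ nearer to $x_i^*$, such that $\varphi_i(t)>bu(t)$ and $\varphi_i(t')<bu(t')$ for some $b\neq0$. For small $\eta>0$, the function

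$$g:=\eta-\varphi_i+bu\in V$$

satisfies $g(t)<0<g(t')$ and has sign $(-1)^{j-i}$ at $x_j^*$ for $j=1,\dots,N$.

The product of the values of $\eta-\varphi_i$ at $0$ and $1$ has sign $(-1)^{N+1}$, while the corresponding product for $bu$ has sign $(-1)^N$. So the two functions agree in sign at one end point, and the sign rule for $g$ extends to $j=0$ or to $j=N+1$. Together with $t$ and $t'$, this gives $N+3$ points at which $g$ alternates in sign, contrary to (1).

(b) Choose disjoint closed intervals $J_1,\dots,J_N$ around the zeros of $u$, and $\eta>0$ such that $|u|>3\eta$ at their end points. Let $U\subset J_i$ be a closed interval around $x_i^*$ on which $|u|\leqslant\eta$.

For $q\in H$ with $\|q\|\leqslant\eta$ and $t\in U$, the function $u+q-(u+q)(t)\in H$ differs from $u$ by at most $3\eta$. It therefore has a zero in every $J_j$, and by (1) exactly one. Hence $u+q$ is injective on $U$, and so strictly monotone there. By connectedness, the direction does not depend on $q$. Applying this to $\pm q$ gives

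$$|q(t)-q(t')|\leqslant|u(t)-u(t')|\qquad(t,t'\in U,\ \|q\|\leqslant\eta).$$

Thus, for $t\in U$, the variation of each $h_k$ between $x_i^*$ and $t$ is at most $C|u(t)|$. Conversely, $|u(t)|$ is at most a constant times the sum of these variations. In the natural scale, $|u(t)|/|t-x_i^*|$ therefore lies between two positive constants on $U\setminus\{x_i^*\}$.

Now (a) yields (5) for $t'\in U$. It also yields $\varphi_i(t)\leqslant C|t-x_i^*|$, first on $U$ and then on $[0,1]$. This settles the remaining $t'$, for which $\varphi_i(t')$ is bounded away from zero. ∎

**LEMMA 2.** *Assume* (1) *and* (3), *and let* (5) *hold for $i=1,\dots,N$ in the variable used by the search. For all sufficiently large $m$, conditionally on the past at the start of the search,*

$$P\big(\|\hat p-p^*\|+|\hat\lambda-\lambda^*|+\Phi(\hat x)>ym^{-1/2}\big)\leqslant Cy^{-1/3}\qquad(1\leqslant y\leqslant m^{3/7}).\tag{6}$$

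*Proof.* By (5), the contraction towards $x_i^*$ with factor $\Delta'/(C_0\Delta)$ maps $S_i(\Delta)$ into $S_i(\Delta')$. So the lengths satisfy

$$|S_i(\Delta)|\leqslant C_0\frac{\Delta}{\Delta'}|S_i(\Delta')|\qquad(0<\Delta'\leqslant\Delta,\ 1\leqslant i\leqslant N).\tag{7}$$

Since $\sum w_i(z)s_iq(z_i)=0$ with positive continuous weights, there is $C_1\geqslant1$ such that, for $z$ near $x^*$, $q\in H$, and $b\geqslant0$,

$$s_iq(z_i)\geqslant-b\quad(i=0,\dots,N+1)\quad\Longrightarrow\quad\|q\|\leqslant C_1b.\tag{8}$$

Put $\kappa:=1/(16C_1)$, and fix $r_0\leqslant\bar r$ with $2^{r_0}\geqslant96C_0/\kappa$. Consider the event that

$$\max_G|\hat f-f|\leqslant4^{\max(r,r_0)}m^{-1/2}\quad\text{in every executed round }r.$$

By (3) and Tchebycheff's inequality, its complement has probability at most

$$C\sum_r2^r4^r16^{-\max(r,r_0)}\leqslant C2^{-r_0}.$$

The following argument takes place on this event. All $\Delta_r$ are at most $m^{-1/14}$, hence uniformly small for large $m$.

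It is shown by descending induction that each round $r\geqslant r_0$ is accepted and begins with

$$x_i^*\in I_i,\qquad d_i\leqslant|S_i(\kappa\Delta_r)|\qquad(i=1,\dots,N).\tag{9}$$

For $r=\bar r$, (9) holds for large $m$. Indeed, $|S_i(\kappa\Delta_{\bar r})|\geqslant\Delta_{\bar r}/C$ by (7), and $2^{\bar r}\Delta_{\bar r}\geqslant m^{1/14}/16$.

Assume (9) and write $\Delta=\Delta_r$. The error of $\hat f$ is at most $2^{-r}\Delta\leqslant\kappa\Delta$. A cell of $I_i$ containing $x_i^*$ has an end point $z_i\in S_i(\kappa\Delta)$, since otherwise $S_i(\kappa\Delta)$ would be shorter than $d_i$. With $z_0=0$, $z_{N+1}=1$, and $q:=p_r-p^*$,

$$\Lambda+\kappa\Delta\geqslant\Lambda_r\geqslant s_i(\hat f-p_r)(z_i)\geqslant\Lambda-2\kappa\Delta-s_iq(z_i).$$

Averaging with the weights $w_i(z)$ gives $|\Lambda_r-\Lambda|\leqslant\Delta/8$, and (8) gives $\|q\|\leqslant3\Delta/16$. Hence $|\hat f-p_r-e|\leqslant\Delta/4$ on $G$.

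Consequently every $z_i$ is marked. At every marked point, $|e|\geqslant\Lambda-2\Delta$ and $\hat f-p_r$ has the sign of $e$. So there are exactly $N+2$ blocks, with $z_i\in B_i\subset S_i(2\Delta)$. The round is accepted, because $\frac5{16}(\Delta_r+\Delta_{r+1})\leqslant\Delta_{r+1}$. The new $I_i$ contains $x_i^*$ and has length at most $3|S_i(2\Delta)|$. By (7), its cells have length at most

$$6\cdot2^{-r}|S_i(2\Delta_r)|\leqslant96C_0\kappa^{-1}2^{-r}|S_i(\kappa\Delta_{r-1})|\leqslant|S_i(\kappa\Delta_{r-1})|.$$

This completes the induction.

Now let $r\leqslant r_0$ be the last accepted round, and write $\Delta=\Delta_{r_0}$. The acceptance tests imply

$$\|p_r-p^*\|+|\Lambda_r-\Lambda|\leqslant(\tfrac5{16}+\tfrac87)\Delta\leqslant2\Delta.$$

The error of $\hat f$ in this round is at most $\Delta$. So at its marked points $|e|\geqslant\Lambda-4\Delta$, and $\hat f-p_r$ has the sign of $e$. As there are $N+2$ blocks, necessarily $B_i\subset S_i(4\Delta)$. In particular $\hat\lambda$ has the correct sign, and the sum in (6) is at most $6\cdot8^{r_0}m^{-1/2}$.

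Given $y$, take the largest $r_0$ with $6\cdot8^{r_0}\leqslant y$. Then $r_0\leqslant\bar r$ and $2^{-r_0}\leqslant Cy^{-1/3}$. The values of $y$ for which $2^{r_0}<96C_0/\kappa$ are bounded, and are covered by enlarging $C$. ∎

*Proof of Theorem* 1. By Lemma 1, (6) applies. The last completed search has budget $m>n/4$, which gives (4). The a.s. assertions follow from (6) with $m=2^k$, $y=k^4$, and the Borel–Cantelli lemma. ∎

## 4. Rate of Convergence

In this section the original variable is used. Assume that

$$h_k\in C^2[0,1],\qquad f\text{ is of class }C^2\text{ near }x_i^*,\qquad e''(x_i^*)\neq0\quad(i=1,\dots,N).\tag{10}$$

The last condition is implied by the stability condition (27) of [20]. Under (10), $\varphi_i(t)$ lies between two positive multiples of $(t-x_i^*)^2$ on $[x_{i-1}^*,x_{i+1}^*]$. So (5) holds, and Lemma 2 is available.

Fix a nondecreasing function $\omega$ with $\omega(\rho)\geqslant\rho$ and $\omega(0+)=0$ such that the moduli of continuity of the known functions $h_k''$ are $O(\omega)$. Assume that

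$$N\geqslant2,\quad\text{or}\quad N=1\text{ and the modulus of continuity of $f''$ near $x_1^*$ is }O(\omega).\tag{11}$$

Thus for $N\geqslant2$ nothing is required of the modulus of $f''$. As to the errors, let $\sigma$ be a positive continuous function with

$$E(\varepsilon_n^2\mid\mathfrak A_{n-1})=\sigma^2(\xi_n),\qquad\frac1n\sum_{j=1}^nE\big(\varepsilon_j^2\,1_{[\varepsilon_j^2\geqslant\eta n]}\mid\mathfrak A_{j-1}\big)\xrightarrow{P}0\quad\text{for all }\eta>0.\tag{12}$$

Finally, choose sampling proportions $\pi_0,\dots,\pi_{N+1}$, which may be any positive continuous functions on $K$ with sum $1$. For a point $z$ and a span $\rho$, write

$$D^\pm g(z):=\rho^{-2}\big[g(z\pm\rho)-2g(z\pm2\rho)+g(z\pm3\rho)\big].$$

The refined algorithm works in stages. Stage $k$ consists of the $\nu:=2^k$ observations with numbers $2^k,\dots,2^{k+1}-1$, and has three parts. In each part, $\hat f$ denotes the means of the observations just taken.

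(i) Put $\rho:=\nu^{-1/16}$ and $m_1:=\lceil\nu^{3/4}\rceil$. A search with budget $m_1$ yields $z\in K$ and $q\in H$. Observe $f$ exactly $m_1$ times at each of the points $z_i\pm\rho$, $z_i\pm2\rho$, $z_i\pm3\rho$ $(i=1,\dots,N)$, and set

$$D_i^\pm:=D^\pm(\hat f-q)(z_i),\qquad\gamma:=\omega(\rho)+\max_i|D_i^+-D_i^-|.$$

(ii) Put $m:=\lceil\gamma\nu\rceil$ and $\delta:=\gamma^{-3/4}\nu^{-1/4}$. A search with budget $m$ yields $\hat x$ and $\hat p$. Observe $f$ exactly $m$ times at each of the points $\hat x_i\pm\delta$, and make the Newton step

$$X_i^{(k)}:=\hat x_i-\frac{(\hat f-\hat p)(\hat x_i+\delta)-(\hat f-\hat p)(\hat x_i-\delta)}{2\delta D_i^+}\qquad(i=1,\dots,N).$$

If these instructions would require a point outside $[0,1]$, a division by zero, or more than $\nu/2$ observations, or if $X^{(k)}\notin K$, they are abandoned and $X^{(k)}$ is set to a fixed element of $K$.

(iii) The remaining observations are taken at $0=X_0^{(k)},\dots,X_{N+1}^{(k)}=1$. The $l$th of them uses an index $i$ for which $l\pi_i(X^{(k)})$ minus the number of earlier uses of $i$ in this stage is largest. Its result $Y$ supplies the *contribution*

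$$\pi_i(X^{(k)})^{-1}\,Y\,M_i(X^{(k)}).$$

Among the first $l$ observations of (iii), the number of uses of $i$ never exceeds $l\pi_i+1$. It therefore differs from $l\pi_i$ by at most $N+1$.

Let $\bar\theta_n$ be the arithmetic mean of all contributions up to time $n$, and let $X_n$ now denote the latest $X^{(k)}$, with default values at the beginning. Put

$$\Sigma(\pi):=\sum_{i=0}^{N+1}\frac{\sigma^2(x_i^*)}{\pi_i(x^*)}M_i(x^*)M_i(x^*)'.\tag{13}$$

This is the asymptotic covariance obtained by spending all observations on the true alternant in the proportions $\pi_i(x^*)$. Let $W$ be a standard Brownian motion in $\mathbb R^{N+2}$.

**THEOREM 2.** *Assume* (1), (3), *and* (10)–(12). *Then $X_n\to x^*$ and $\bar\theta_n\to\theta^*$ a.s. Let $Z_n$ be the polygonal process on $[0,1]$ with $Z_n(0)=0$ and*

$$Z_n(j/n)=n^{-1/2}\begin{pmatrix}j^{3/4}(X_j-x^*)\\ j(\bar\theta_j-\theta^*)\end{pmatrix}\qquad(j=1,\dots,n).$$

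*Then $Z_n$ converges in distribution in $C_{\mathbb R^{2N+2}}[0,1]$ to*

$$\begin{pmatrix}0\\ \Sigma(\pi)^{1/2}W\end{pmatrix}.$$

The normalization is that of [20, Theorem 2]. The key to the proof is that the observed number $\gamma$ controls the unknown oscillation of $e''$.

**LEMMA 3.** *Assume* (1), (10), *and* (11), *and let $1\leqslant i\leqslant N$. If $\rho$ is sufficiently small, $|z-x_i^*|\leqslant\rho$, and $|t-z|<\rho$, then*

$$|e''(t)-D^+e(z)|\leqslant|D^+e(z)-D^-e(z)|+C\omega(\rho).$$

*Proof.* For $N=1$ this follows from (11), since $D^+e(z)$ is a value of $e''$ within distance $4\rho$ of $t$.

Let $N\geqslant2$ and write $x=x_i^*$. Select $N-2$ of the other interior points of the alternant, and let $H_0\subset H$ and $V_0\subset V$ consist of the functions vanishing there. Then $\dim H_0=3$. On a small interval $U$ around $x$, nonzero elements of $H_0$ have at most two zeros, and those of $V_0$ at most three.

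The function $u$ of Lemma 1 belongs to $H_0$, and $u'(x)\neq0$. Otherwise its sign change would force $u(t)=o((t-x)^2)$, so that $\varphi_i/|u|\to\infty$ at $x$, contrary to Lemma 1(a).

Next, no nonzero $q\in H_0$ satisfies $q(x)=q'(x)=q''(x)=0$. If such a $q$ changed sign at $x$, then $q-\eta u$ would have three zeros in $U$ for small $\eta$ of suitable sign. So suppose that $q>0$ in a punctured neighbourhood of $x$. This zero counts twice, and hence $q$ changes sign at all $N-2$ selected points. For small $\eta>0$, the function $q-\eta\varphi_i$ retains sign changes near these points. It is positive at a fixed point of $U$ on either side of $x$, and negative in a punctured neighbourhood of $x$. Adding a small positive constant produces an element of $V$ with $(N-2)+4$ sign changes, contrary to (1).

Thus $H_0$ has a basis $u_0,u_1,u_2$ in which $u_k^{(l)}(x)$ is $1$ for $k=l$ and $0$ otherwise $(0\leqslant k,l\leqslant2)$. Shrink $U$ so that $u_0>0$ and $u_1/u_0$ is strictly increasing there. Choose $q\in H$ with $F:=e-q\in V_0$. For an increasing triple $\tau$ in $U$, let

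$$c_0u_0+c_1u_1+\Gamma(\tau)u_2$$

be the interpolant of $F$ at $\tau$.

For $\tau_0<\tau_1<\tau_2<\tau_3$, the difference $\Gamma(\tau_1,\tau_2,\tau_3)-\Gamma(\tau_0,\tau_1,\tau_2)$ cannot vanish. If it did, the two interpolants would differ by a combination of $u_0,u_1$ with two zeros, and would therefore coincide. Subtracting them from $F$ would give a nonzero element of $V_0$ with four zeros in $U$. By connectedness, the difference has a fixed sign. Exchanging one node at a time now shows that the value of $\Gamma$ at any triple in $(z-\rho,z+\rho)$ lies between its values at $(z-3\rho,z-2\rho,z-\rho)$ and $(z+\rho,z+2\rho,z+3\rho)$.

For a triple within distance $4\rho$ of $x$, write the interpolation conditions as equations for the divided differences of orders $0,1,2$. Their matrix tends uniformly to $\operatorname{diag}(1,1,\frac12)$ as $\rho\to0$, and their right sides are bounded. So $c_0,c_1,\Gamma$ are bounded. The last equation then gives

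$$\Gamma(\tau)=2e[\tau]-q''(x)+O(\omega(\rho)),$$

where $e[\tau]$ is the second divided difference. At the two outer triples, $2e[\tau]$ equals $D^-e(z)$ and $D^+e(z)$. Letting the middle triple shrink to $t$ proves the lemma. ∎

*Proof of Theorem* 2. Let $k$ be large. Denote by $A_k$ the event that, in part (i), $\|q-p^*\|+\Phi(z)\leqslant\rho^3$ and all $6N$ means have error at most $\rho^3$. Lemma 2 with $y=m_1^{1/4}$ and Tchebycheff's inequality give $P(A_k^c)\leqslant C\nu^{-1/16}$.

On $A_k$, one has $|z_i-x_i^*|\leqslant C\rho^{3/2}$ and $|D_i^\pm-D^\pm e(z_i)|\leqslant8\rho$. By Lemma 3 and the continuity of $e''$, there are nonrandom $\gamma_k\to0$ such that, on $A_k$,

$$\rho\leqslant\gamma\leqslant\gamma_k,\qquad|e''(t)-D_i^+|\leqslant C\gamma\quad\text{for }|t-x_i^*|\leqslant\rho/2.\tag{14}$$

In particular, $D_i^+$ is bounded away from zero, $m\geqslant\nu^{15/16}$, and parts (i) and (ii) need at most $C\gamma_k\nu$ observations.

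Condition on an outcome of part (i) in $A_k$, and let $1\leqslant y\leqslant\nu^{1/16}$. Outside an event of probability at most $Cy^{-1/3}$, the quantity $\|\hat p-p^*\|+\Phi(\hat x)$ and the errors of the $2N$ means in part (ii) are all at most $ym^{-1/2}$. Then

$$|\hat x_i-x_i^*|+\delta\leqslant Cy^{1/2}\delta\leqslant C\nu^{-11/64}=o(\rho).$$

The central difference quotient of $e$ is the mean of $e'$ over $[\hat x_i-\delta,\hat x_i+\delta]$. By (14) and $e'(x_i^*)=0$, it equals

$$D_i^+(\hat x_i-x_i^*)+O(\gamma y^{1/2}\delta).$$

Replacing $e$ by $\hat f-\hat p$ changes it by at most $2ym^{-1/2}/\delta\leqslant2y\gamma\delta$. So $|X^{(k)}-x^*|\leqslant Cy\gamma\delta$, and the default rule is not invoked. Since $\gamma\delta=\gamma^{1/4}\nu^{-1/4}$, it follows that

$$P\big(\nu^{1/4}|X^{(k)}-x^*|>Cy\gamma_k^{1/4}\big)\leqslant Cy^{-1/3}\qquad(1\leqslant y\leqslant\nu^{1/16}).\tag{15}$$

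Take $y=\nu^{1/16}$. By the Borel–Cantelli lemma, a.s. $X^{(k)}\to x^*$ and $A_k$ occurs for all large $k$. Hence the number $n'$ of contributions up to time $n$ satisfies $n'/n\to1$ a.s.

Put $b_k:=2^{k/2}|X^{(k)}-x^*|^2$, so that always $b_k\leqslant C\nu^{1/2}$. Integration of (15) gives

$$Eb_k^{1/25}\leqslant C\gamma_k^{1/50}+C\nu^{1/50-1/48}\to0.$$

By subadditivity of $b\mapsto b^{1/25}$,

$$\bar b_k:=\sum_{l\leqslant k}2^{(l-k)/2}b_l\xrightarrow{P}0.\tag{16}$$

For $n$ in stage $k$, the maximum norm of the first component of $Z_n$ is at most $C\bar b_k^{1/2}+Cn^{-1/2}$. It thus tends to zero in probability.

For the second component, let $T_j$ be the sum of the contributions up to time $j$, each diminished by $\theta^*$. The noise in $T_j$ is $\sum_{l\leqslant j}c_l\varepsilon_l$, where the predictable vector $c_l$ equals $\pi_i^{-1}M_i$ in part (iii) and zero otherwise.

Almost surely, the $X^{(k)}$ stay in a compact subset of $K$. The noise-free parts of the first $l$ contributions of stage $k$ therefore add up to $l\theta(X^{(k)})$, with a remainder that is a.s. bounded in $k$ and $l$. By (2), (16), and $\Phi(x)\leqslant C|x-x^*|^2$, there is an a.s. finite random variable $C'$ such that, for $n$ in stage $k$,

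$$\max_{j\leqslant n}\Big|T_j-\sum_{l\leqslant j}c_l\varepsilon_l\Big|\leqslant C'(k+1+2^{k/2}\bar b_k)=o_P(n^{1/2}).$$

The $c_l$ are eventually bounded by a nonrandom constant. Replacing those which exceed it by zero changes a.s. only finitely many terms. After this change, the $c_l\varepsilon_l$ are square integrable martingale differences. They satisfy the conditional Lindeberg condition by (12). By the sampling rule, the arithmetic means of their conditional covariance matrices tend a.s. to $\Sigma(\pi)$. Under these two conditions, the normalized polygonal partial sum process converges in distribution to $\Sigma(\pi)^{1/2}W$ (see Helland [12]). Since $j(\bar\theta_j-\theta^*)=(j/j')T_j$ and $j/j'\to1$ a.s., the assertion on $Z_n$ follows.

Finally, $\theta(X^{(k)})\to\theta^*$ and the strong law for martingales give $\bar\theta_n\to\theta^*$ a.s. ∎

**COROLLARY.** *Let $h_k(t)=t^k$ and $N\geqslant3$. Every continuous $f$ with* (1) *satisfies* (10), *so that Theorem* 2 *applies under* (3) *and* (12). *Moreover, under* (3), *a separate procedure with $n$ observations estimates $x^*$ with error $O_P(n^{-(N-1)/(2N)})$.*

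*Proof.* The divided differences of $f$ of order $N+1$ have a fixed sign, say positive. A continuous function with this property belongs to $C^{N-1}(0,1)$, and its $(N-1)$th derivative is convex (Boas and Widder [5]). The convex function $e^{(N-1)}$ vanishes on no interval, by (1), and so has at most two zeros. By Rolle's theorem, $e''$ has at most $N-1$ zeros in $(0,1)$. That many lie strictly between the zeros $x_1^*,\dots,x_N^*$ of $e'$. This proves (10).

For the last assertion, higher order differences are used as in [10]. A search with budget $\lfloor n/2\rfloor$ gives $\hat x-x^*=O_P(n^{-1/4})$ and $\|\hat p-p^*\|=O_P(n^{-1/2})$. Put $\delta:=n^{-1/(2N)}$. With probability tending to one, $J_i:=[\hat x_i-\delta,\hat x_i+\delta]$ lies in $(0,1)$ and contains $x_i^*$ in its middle half.

Distribute the other observations equally over $N$ equidistant points in each $J_i$, and let $Q_i$ be the polynomial of degree at most $N-1$ interpolating $\hat f-\hat p$ there. Since $e^{(N-1)}$ is locally Lipschitz and $\delta^N=n^{-1/2}$, comparison with a Taylor polynomial gives

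$$\max_{J_i}|Q_i^{(l)}-e^{(l)}|=O_P(\delta^{N-l})\qquad(l=1,2).$$

So, with probability tending to one, $Q_i''$ is bounded away from zero on $J_i$ and $Q_i'$ has a unique zero there. Its distance from $x_i^*$ is $O_P(\delta^{N-1})$. ∎

## 5. Lower Bounds

Now let $\varepsilon_n/\sigma(\xi_n)$ be standard normal and independent of $\mathfrak A_{n-1}$, with $\sigma$ positive and continuous. A *procedure* specifies, for each $n$, an arbitrary and possibly randomized sequential choice of $n$ points together with an estimate. The law of its data under a regression function $g$ is denoted by $P_g$. The vector $\theta^*(g)$ consists of the coefficients of the best approximation of $g$ and the value $\lambda^*(g)$ of its error function at $0$.

The first result is a local minimax bound in the sense of Hájek [11].

**THEOREM 3.** *Assume* (1), *and let $0<\epsilon<1$. There are functions $v_0,\dots,v_{N+1}$, as smooth as the $h_k$, such that $f_b:=f+\sum b_iv_i$ has the following property. For every procedure, every $\eta>0$, and every bounded measurable loss $\ell\geqslant0$ with symmetric convex sublevel sets,*

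$$\liminf_{n\to\infty}\ \sup_{|b|\leqslant\eta}E_{f_b}\,\ell\big(n^{1/2}(\hat\theta_n-\theta^*(f_b))\big)\geqslant\inf_\pi E\,\ell\big((1-\epsilon)\Sigma(\pi)^{1/2}W(1)\big).$$

If $h_k(t)=t^k$ and $f^{(N+1)}$ is continuous and free of zeros on $[0,1]$, then $f_b$ again satisfies (1) for small $b$. This is not asserted for general $f$.

*Proof.* Choose smooth functions $0\leqslant\chi_i\leqslant1$ with small disjoint supports, where $\chi_i=1$ near $x_i^*$ $(i=0,\dots,N+1)$. Let $q_b\in H$ and $\lambda_b$ solve $q_b(x_i^*)+(-1)^i\lambda_b=b_i$, and set

$$f_b:=f+\sum_i\chi_i\cdot(q_b+(-1)^i\lambda_b).$$

The difference $f_b-f$ is linear in $b$, which defines the $v_i$. The function $f_b-p^*-q_b$ equals $e+(-1)^i\lambda_b$ near $x_i^*$, and $e+O(|b|)$ elsewhere. By the alternation theorem, $\theta^*(f_b)=\theta^*+M(x^*)b$ for small $b$.

Write $\sigma_i=\sigma(x_i^*)$, and choose $\alpha>0$ with $1+2(N+2)\alpha\leqslant(1-\epsilon)^{-2}$. If the supports are small enough, then for all $b$

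$$\frac{(f_b-f)^2}{\sigma^2}\leqslant\frac{b_i^2}{\sigma_i^2}+\alpha\sum_l\frac{b_l^2}{\sigma_l^2}\qquad\text{on the support of }\chi_i.$$

Give the $b_i$ independent prior distributions $\mathcal N(0,\sigma_i^2/(\alpha n))$, and let $\beta_i$ be the fraction of design points in the support of $\chi_i$. For any sequential design, the posterior law of $b$ is normal, with precision matrix at most $n\operatorname{diag}((\beta_i+2\alpha)/\sigma_i^2)$. Take $\pi_i$ proportional to $\beta_i+2\alpha$. Then the posterior covariance of $n^{1/2}M(x^*)b$ is at least $(1-\epsilon)^2\Sigma(\pi)$.

By Anderson's inequality [3], adding a constant or an independent vector to a centred normal vector does not decrease the expectation of $\ell$. So the posterior risk for estimating $\theta^*+M(x^*)b$ is at least the asserted bound. The prior mass outside any fixed neighbourhood of $0$ tends to zero and $\ell$ is bounded, which proves the theorem. ∎

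The second result shows that (11) cannot be omitted from Theorem 2. It also shows that the limit law of Theorem 2 cannot be attained under the assumptions of Theorem 1 alone. For $\sigma=1$ and $\pi_i=w_i$, that law is $\mathcal N(0,1)$ for the minimal error. Related restrictions on asymptotics at a fixed function are studied by Brown, Low, and Zhao [6]. The proof of (b) uses the asymptotic linearity of efficient estimates [11], in the spirit of Hirano and Porter [13].

**THEOREM 4.** *Let $N=1$, $h_0=1$, $h_1(t)=t$, and $\sigma=1$.*

(a) *No procedure achieves $n^{1/4}(X_n-x^*(f))\to0$ in probability for every $f\in C^2[0,1]$ with $f''>0$.*

(b) *No procedure achieves $n^{1/2}(\hat\lambda_n-\lambda^*(f))\to\mathcal N(0,1)$ in distribution for every $f$ with Lipschitz derivative and $1\leqslant f''\leqslant3$ almost everywhere.*

*Proof.* Here $x^*(f)$ solves $f'(x)=f(1)-f(0)$, and $2\lambda^*(f)$ is the largest vertical distance between $f$ and its chord. Successive conditioning in the normal likelihood ratio gives

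$$E_f(dP_g/dP_f)^2\leqslant\exp(n\|g-f\|^2).\tag{17}$$

So for fixed $n$, $P_f$ depends continuously on $f$ in total variation. By the Cauchy–Schwarz inequality, convergence to zero in probability is also preserved under perturbations of norm $O(n^{-1/2})$.

Suppose that a procedure as in (a) or (b) exists. In case (a), put

$$\psi_n(f):=E_f\min\{1,n^{1/4}|X_n-x^*(f)|\}.$$

In case (b), let $\psi_n(f)$ be the bounded Lipschitz distance between the law of $n^{1/2}(\hat\lambda_n-\lambda^*(f))$ and $\mathcal N(0,1)$.

The first class is open in $C^2[0,1]$ and the second is closed in $C^1[0,1]$, so both are Baire spaces. The $\psi_n$ are continuous and tend to zero pointwise. For each $l$, the interiors of the closed sets $\{\sup_{n\geqslant j}\psi_n\leqslant1/l\}$, $j\in\mathbb N$, therefore have a dense union. Choose $f_0$ in all these unions. Then, for each $l$, the inequality $\psi_n\leqslant1/l$ holds on a fixed neighbourhood of $f_0$ for all large $n$.

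Let $\chi$ be a smooth function on $\mathbb R$ with compact support and $\chi(s)=s$ on $[-1,1]$.

(a) Put $x:=x^*(f_0)$, $\mu:=\max f_0''$, and

$$v_n(t):=-2\mu An^{-1/2}\chi\big(n^{1/4}(t-x)/A\big).$$

Then $\|v_n''\|\leqslant C/A$. For a sufficiently large fixed $A\geqslant2$, it follows that $\psi_n(f_0+v_n)\leqslant\frac12$ for large $n$.

On the other hand, $v_n$ vanishes at $0$ and $1$ for large $n$, and $(f_0+v_n)'(x+2n^{-1/4})\leqslant f_0'(x)$. So $x^*(f_0+v_n)\geqslant x+2n^{-1/4}$. By (17), $n^{1/4}(X_n-x)\to0$ in probability under $f_0+v_n$ as well. Hence $\psi_n(f_0+v_n)\to1$, a contradiction.

(b) For $y\in[0,1]$, let $g_{n,y}$ have the same value and slope at $0$ as $f_0$. Let its second derivative be $2$ for $|t-y|\leqslant n^{-1/8}$, and $\min\{f_0'',3-n^{-1/8}\}$ elsewhere. The continuous map $y\mapsto x^*(g_{n,y})$ has a fixed point $y_n$. Put $g_n:=g_{n,y_n}$. Then $g_n\to f_0$ in $C^1$, and $y_n\to x^*(f_0)\in(0,1)$.

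Choose $0<c\leqslant1$ with $c\sup|\chi''|\leqslant\frac12$, and set $v_n(t):=cn^{-1/2}\chi(n^{1/4}(t-y_n))$. Evaluating the distance from the chord at $y_n\mp\frac c2n^{-1/4}$ gives, for large $n$,

$$\lambda^*(g_n\pm v_n)\geqslant\lambda^*(g_n)+\tfrac18c^2n^{-1/2}.\tag{18}$$

Let $g$ stand for any of the three sequences $g_n$, $g_n\pm v_n$. Let $\bar e_g$ be its error function divided by $\lambda^*(g)$, and put $\tilde g:=g+n^{-1/2}\bar e_g$. Then $\|\bar e_g\|=1$ and $\lambda^*(\tilde g)=\lambda^*(g)+n^{-1/2}$. For large $n$, both $g$ and $\tilde g$ belong to the class, and both tend to $f_0$. By the choice of $f_0$, the variable $T_n:=n^{1/2}(\hat\lambda_n-\lambda^*(g))$ has limit law $\mathcal N(0,1)$ under $g$ and $\mathcal N(1,1)$ under $\tilde g$.

The likelihood ratio of $\tilde g$ to $g$ is $L_n=\exp(U_n-J_n/2)$, where

$$U_n:=n^{-1/2}\sum_{j\leqslant n}\bar e_g(\xi_j)(Y_j-g(\xi_j)),\qquad J_n:=n^{-1}\sum_{j\leqslant n}\bar e_g(\xi_j)^2\leqslant1.$$

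Let $(T,U,J)$ be any limit in distribution of $(T_n,U_n,J_n)$ under $g$ along a subsequence, and put $L:=\exp(U-J/2)$. By (17), the $L_n$ are uniformly integrable and $EL^2\leqslant\exp(1)$. The two limit laws of $T_n$ imply $E(L\mid T)=\exp(T-\frac12)$. This variable already has second moment $\exp(1)$, so $L=\exp(T-\frac12)$ a.s. Thus $T=U+(1-J)/2$. Since $EU_n=0$ and $EU_n^2\leqslant1$, one has $EU=0=ET$. This forces $J=1$ and $T=U$.

Therefore $T_n-U_n\to0$ in probability. As $\bar e_g\to\bar e_{f_0}$ uniformly,

$$n^{1/2}(\hat\lambda_n-\lambda^*(g))=n^{-1/2}\sum_{j\leqslant n}\bar e_{f_0}(\xi_j)(Y_j-g(\xi_j))+o_P(1).\tag{19}$$

This holds under $P_g$, and by (17) also under $P_{g_n}$. Add (19) for $g_n+v_n$ and $g_n-v_n$, and subtract it twice for $g_n$. The sums on the right cancel, while the left side is at most $-c^2/4$ by (18). This is a contradiction. ∎

*Remark.* For uncorrelated errors and time counted in function values, the Brownian part of the limit in [20, Theorem 2] has covariance $(3N+2)\sum_i\sigma^2(x_i^*)M_i(x^*)M_i(x^*)'$. With equal proportions, Theorem 2 replaces the factor $3N+2$ by $N+2$, besides removing the quadratic term. For constant $\sigma$ and $\pi_i=w_i$, the minimal error is estimated with asymptotic variance $\sigma^2$, whatever the value of $N$.

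The errors here are martingale differences from one observation to the next. The more general dependent errors for which [20] proves consistency, and the correlation within one step which it allows, are not treated. For $N=1$, it remains open whether the normal law for $\theta^*$ alone can be attained for all $f\in C^2[0,1]$ with $f''>0$ when no modulus of continuity of $f''$ is known.
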